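# The strength of polynomial-size mixed-integer programming formulations for ReLU layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ideal formulations are known for a single ReLU neuron. We ask how strong a polynomial-size formulation of a whole layer can be. Call a formulation $\rho$-sharp if, for every linear objective with nonnegative coefficients on the neuron outputs, its relaxation bound is at most the true optimum over the input domain dilated by $\rho$. With $n$ inputs, neuron-wise formulations need $\rho=n^{1/2-o(1)}$ in the worst case.

For a layer of $m$ neurons, we give $2m+1$ additional inequalities that achieve $\rho=O(n^{1/4})$ on a Euclidean ball, for arbitrary weights and biases. On a box they achieve $\rho=O(n^{1/3})$, provided the nonzero weights of each neuron have bounded ratio. The construction extends to input-convex networks at the cost of a factor equal to the depth. We prove unconditionally that both exponents are optimal among all polynomial-size linear formulations that do not depend on the objective. For bounded weight ratio and fan-in $n^\kappa$, with $\kappa$ rational, the optimal exponent on the box is $\min\{\kappa/2,\,1/2-\kappa/4\}$. Neuron-wise formulations therefore have the optimal exponent exactly up to fan-in $n^{2/3}$.

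## 1 The problem

Many decision problems are solved by first training a neural network and then optimizing over its inputs. Examples include robustness verification, action selection in reinforcement learning, and the design of molecules. Mixed-integer programming (MIP) is attractive for such problems because it produces bounds as well as solutions. Those bounds depend on the linear programming (LP) relaxation of the formulation.

Anderson, Huchette, Ma, Tjandraatmadja and Vielma [2] found the strongest possible formulation of one ReLU neuron over a box. Huchette's presentation of that work closes by asking how to go beyond individual neurons. Already for one layer, the exact convex hull can require exponentially many inequalities, even with auxiliary variables. Two questions remain. Can a formulation of polynomial size be substantially stronger than treating the neurons separately? If so, where is the limit?

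We measure strength in a way suggested by verification. Suppose that an upper bound on a nonnegative combination of neuron outputs holds up to some radius around a reference input. What fraction of that radius can the relaxation certify? We determine the worst-case exponent of this loss for all layers on Euclidean balls, and for layers with bounded weight ratio on boxes. The latter class includes all layers with integer weights of fixed bit length.

## 2 The solution

### 2.1 Earlier work

*Neurons and groups of neurons.* The ideal formulation of [2] strengthens the big-M formulation, and Tsay et al. [21] interpolate between the two. Salman et al. [16] identified a barrier for relaxations of individual activation functions. Tjandraatmadja et al. [20] and Singh et al. [18] improved on these relaxations by convexifying, respectively, a multivariate neuron and small groups of neurons. Mao, Zhang and Vechev [13] showed that multi-neuron relaxations remain inexact. The negative results in this line concern prescribed kinds of relaxations, whereas ours allows arbitrary auxiliary variables and inequalities.

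*Convex networks.* For input-convex networks [1], Liu, Kronqvist and Oliveira [12] describe the convex hull of the graph using all $2^n$ vertices of the box. For one layer without biases, maximizing a nonnegative combination of the outputs over a centered box is an $\infty\to1$ norm problem, which semidefinite programming approximates within a constant [15]. We allow arbitrary biases.

*Test directions.* Guth, Maldague and Urschel [9] and Hopkins and Tiegel [11] approximate $2\to q$ norms by evaluating a short list of directions that includes the normalized rows. The latter obtain the factor $n^{1/4-1/(2q)}$ for even $q$. Our formulation uses the same idea of testing along rows, which also underlies the Halász–Montgomery method [14]. Here one relaxation must serve all objectives at once, on a box as well as a ball, and for several layers.

*Extended formulations.* Our lower bound starts from the factorization argument of Yannakakis [22], in its approximate form [4]. The comparison of disjoint and intersecting pairs of sets comes from [4, 5], and the use of entropy to control the factors is familiar from [5, 6]. Fawzi [7] used hypercontractivity against polyhedral approximations of the semidefinite cone. Tensor powers were used to amplify gaps for operator norms in [3]. Hertrich and Loho [10] apply extension complexity to a different question, the size of a network that computes a given function.

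### 2.2 Contributions and outline

A layer has *fan-in* $k$ if each neuron has exactly $k$ nonzero weights. It has *weight ratio* at most $R$ if, within each neuron, the nonzero weights differ in absolute value by a factor of at most $R$. Weights are measured after normalizing the domain as in Section 3.1. Biases are always unrestricted.

1. **A formulation for an entire input-convex network** (Theorem 1). It adds at most $m$ continuous variables and $2m+1$ inequalities, where $m$ is the number of neurons.
2. **A matching lower bound for one layer** (Theorem 2). It applies to every polynomial-size linear relaxation, including those tailored to the layer with unlimited computation. The relaxation must be chosen before the objective. The hard layers have polynomial width and weights in $\{0,\pm1\}$.

Together with Proposition 1, these results give the following worst-case exponents $e$ in $\rho=n^e$. Here $\kappa\in(0,1]$ is rational.

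| Domain | Class of layers | Big-M or ideal neuron-wise | Best of polynomial size |
|---|---|---|---|
| Ball | all | $1/2$ | $1/4$ |
| Box | bounded weight ratio | $1/2$ | $1/3$ |
| Box | fan-in $n^\kappa$, $\kappa\le2/3$, any weights | $\kappa/2$ | $\kappa/2$ |
| Box | fan-in $n^\kappa$, $\kappa\ge2/3$, bounded weight ratio | $\kappa/2$ | $1/2-\kappa/4$ |

On the box with both weights and fan-in unrestricted, we only locate the exponent in $[1/3,1/2]$.

Section 3 presents the formulation and Section 4 proves the lower bound.

## 3 Formulations for layers and input-convex networks

### 3.1 Measuring a formulation

Write $[m]=\{1,\dots,m\}$ and $\zeta_+=\max\{\zeta,0\}$, applied coordinatewise to vectors. After an affine change of variables, the domain $B$ is one of
$$B_\infty=[-1,1]^n,\qquad B_2=\{x\in\mathbb R^n:\|x\|_2\le\sqrt n\}.$$
Note that $B_\infty\subseteq B_2$. Let $\|\cdot\|_B$ be the norm with unit ball $B$, and let $\|w\|_*=\max_{x\in B}w\cdot x$.

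An *input-convex network* has $m$ neurons in $L$ layers, given by
$$f_j(x)=\Big(u^j\cdot x+\sum_iA_{ji}f_i(x)+b_j\Big)_+ .$$
Here $A_{ji}\ge0$, and $A_{ji}=0$ unless neuron $i$ is in an earlier layer than neuron $j$. The case $L=1$ is an arbitrary ReLU layer. With $f=(f_1,\dots,f_m)$, put
$$\operatorname{gr}(f;B)=\{(x,f(x)):x\in B\},\qquad H(f;B)=\operatorname{conv}\{(x,y):x\in B,\ y\le f(x)\}.$$

A *linear relaxation* is a set $Q\supseteq\operatorname{gr}(f;B)$ given as the projection of a polyhedron. Its *size* is the number of inequalities describing that polyhedron. Equations and variables are not counted.

**Definition.** The relaxation $Q$ is *$\rho$-sharp* if
$$Q\cap(B\times\mathbb R^m)\subseteq H(f;\rho B).$$
A MIP formulation is $\rho$-sharp if the projection of its LP relaxation is. For the ball, $x\in B$ is kept as a separate convex constraint.

By separation, $Q$ is $\rho$-sharp exactly when, for all $c\in\mathbb R^n$ and $a\in\mathbb R^m_{\ge0}$,
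$$\sup_{(x,y)\in Q,\ x\in B}\ (c\cdot x+a\cdot y)\ \le\ \max_{x\in\rho B}\ \big(c\cdot x+a\cdot f(x)\big).$$
Thus every bound of this form that holds on $\rho B$ is certified on $B$.

The definition concerns upper bounds on the outputs, as do the inequalities that [2] adds to big-M. The lower bound $y\ge f(x)$ is convex and is already enforced by big-M. The next remark shows that no two-sided version is achievable in polynomial size.

**Remark.** Consider the layer $f_{ij}(x)=(x_i-x_j)_+$, $i\ne j$. Suppose that a relaxation $Q$ of size $N$ satisfies
$$P:=Q\cap(B_\infty\times\mathbb R^m)\subseteq\operatorname{conv}\operatorname{gr}(f;\rho B_\infty)$$
for some finite $\rho$. By homogeneity, the polytope $P$ generates the same convex cone as the graph. This cone therefore has a description of size at most $N+2n+1$. Its image under $d_{ij}=y_{ij}+y_{ji}$ is the cut cone. The equations $d_{12}=1$ and $d_{1i}+d_{2i}=1$, $i>2$, cut out a copy of the cut polytope on $n-1$ nodes. That polytope has extension complexity $2^{\Omega(n)}$ [8], so $N=2^{\Omega(n)}$.

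### 3.2 The strength of neuron-wise formulations

For one layer, the big-M formulation imposes on each neuron
$$y_j\ge0,\qquad y_j\ge u^j\cdot x+b_j,\qquad y_j\le M_j^+z_j,\qquad y_j\le u^j\cdot x+b_j-M_j^-(1-z_j),$$
where $z_j\in\{0,1\}$ and $M_j^\pm=b_j\pm\|u^j\|_*$.

The *$\gamma$-neuron relaxation* requires $(x,y_G)\in\operatorname{conv}\operatorname{gr}(f_G;B)$ for every set $G$ of at most $\gamma$ neurons. For $\gamma=1$ on the box, this is the relaxation given by the ideal formulation of [2]. On the ball it need not be polyhedral, and we use the same definition of $\rho$-sharpness.

**Proposition 1.** *Consider layers of fan-in $k$ on $B_\infty$, or arbitrary layers on $B_2$ with $k:=n$.*

(a) *The big-M formulation is $9\sqrt k$-sharp.*

(b) *If $k$ is a power of two, there is such a layer with weights in $\{0,\pm1\}$ whose $\gamma$-neuron relaxation is $\rho$-sharp only if $\rho\ge\sqrt{k/(2\gamma\ln(2k))}$.*

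Part (a) is proved at the end of Section 3.4.

*Proof of (b).* Let $f_j(x)=(h^j\cdot x)_+$, where $h^1,\dots,h^k$ are the rows of a Hadamard matrix on the first $k$ inputs. Put $C=\sqrt{2\gamma\ln(2k)}$ and let $|G|\le\gamma$. For independent uniform signs $\xi_j$, the standard subgaussian maximal inequality gives $\mathbb E\|\sum_{j\in G}\xi_jh^j\|_\infty\le C$. Hence $x_G=C^{-1}\sum_{j\in G}\xi_jh^j$ lies in $B_\infty$ for some choice of signs.

The midpoint of the graph points at $\pm x_G$ has input $0$ and output $k/(2C)$ for each $j\in G$. So the relaxation contains the point with $x=0$ and $y_j=k/(2C)$ for all $j$.

On the other hand, $\sum_j|h^j\cdot x|\le\rho k^{3/2}$ on $\rho B$ by Cauchy–Schwarz. Therefore
$$\sum_j\big(y_j-\tfrac12h^j\cdot x\big)\le\tfrac12\rho k^{3/2}$$
is valid for $H(f;\rho B)$. Substituting the point above gives $\rho\ge\sqrt k/C$. ∎

### 3.3 A formulation for the entire network

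We first linearize the network at the center of the domain. Let $d_j$ be the preactivation of neuron $j$ at $x=0$. Set $\sigma_j=1$ if $d_j>0$ and $\sigma_j=0$ otherwise. Define recursively
$$g^j=u^j+\sum_iA_{ji}\sigma_ig^i,\qquad \ell_j(x)=\sigma_j(d_j+g^j\cdot x),\qquad w^j=(1-2\sigma_j)g^j .$$
Let $W$ have rows $w^j$, and put $\nu_j=\|w^j\|_2$. For a single layer, $w^j=\pm u^j$.

Define $\Phi:\mathbb R^m\to\mathbb R^m$ recursively by $S_j(\zeta)=\sum_iA_{ji}\Phi_i(\zeta)$ and
$$\Phi_j(\zeta)=\begin{cases}\max\{0,\ \zeta_j-|d_j|+S_j(\zeta)\}&\text{if }\sigma_j=0,\\ \max\{\zeta_j-|d_j|,\ S_j(\zeta)\}&\text{if }\sigma_j=1.\end{cases}\tag{1}$$
For a single layer, $\Phi_j(\zeta)=(\zeta_j-|b_j|)_+$.

Finally, let
$$\tau_B(f)=\max_{j:\,w^j\ne0}\ \min\left\{\frac{\|w^j\|_*}{\|w^j\|_2},\ \Big(\frac{n\|w^j\|_B}{\|w^j\|_2}\Big)^{1/2}\right\},$$
with $\tau_B(f)=1$ if $W=0$. This number is always at least $1$. Given $\tau\ge\tau_B(f)$, define
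$$D=\{l:\|w^l\|_*>\tau\nu_l\},\qquad v^l=\frac n{2\tau}\cdot\frac{w^l}{\nu_l}\quad(l\in D).$$

**Theorem 1.** *For every input-convex network with $L$ layers and every $\tau\ge\tau_B(f)$, the system*
$$y_j\le\ell_j(x)+\tfrac12\Phi_j(2\tau\nu)+\tfrac12\sum_{l\in D}\mu_l\,\Phi_j\big((Wv^l)_+\big)\qquad\forall j\in[m],\tag{2a}$$
$$\mu\in\mathbb R^D_{\ge0},\qquad\sum_{l\in D}\mu_l\le1\tag{2b}$$
*is a $9L\tau$-sharp linear relaxation. In particular, with $\tau=\tau_B(f)$:*

- *On $B_2$ it is $9Ln^{1/4}$-sharp.*
- *On $B_\infty$, for one layer with weight ratio at most $R$, it is $9(Rn)^{1/3}$-sharp.*
- *If that layer also has fan-in $k$, it is $9\min\{k^{1/2},(Rn)^{1/2}k^{-1/4}\}$-sharp.*

The coefficients of (2) come from at most $m+1$ evaluations of $\Phi$, each comparable to a forward pass. Adding (2) to any valid MIP formulation of the network gives a valid formulation with these guarantees and no new binary variables.

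### 3.4 Deriving the formulation

**Step 1: Remove the linear part.** Induction over the layers shows that the preactivation of neuron $j$ equals
$$d_j+g^j\cdot x+\sum_iA_{ji}\big(f_i(x)-\ell_i(x)\big).$$
Comparing with the two cases of (1), we obtain
$$f(x)=\ell(x)+\Phi(Wx).\tag{3}$$
Each $\Phi_j$ is nonnegative, convex and nondecreasing, and $\Phi(0)=0$. Consequently
$$\Phi(c\zeta)\ge c\,\Phi(\zeta)\qquad\text{for all }c\ge1.\tag{4}$$

**Step 2: Prove validity by a projection.** Let $x\in B$, so that $\|x\|_2^2\le n$. Let $\hat x$ be its Euclidean projection onto $\{x':w^l\cdot x'\le\tau\nu_l\ \ \forall l\in D\}$. The optimality conditions give
$$x-\hat x=\sum_{l\in D}\alpha_l\,w^l/\nu_l,$$
where $\alpha\ge0$, and $\alpha_l>0$ only if $w^l\cdot\hat x=\tau\nu_l$. Hence
$$\tau\sum_l\alpha_l=\hat x\cdot(x-\hat x)\le\tfrac14\|x\|_2^2\le\tfrac n4 .$$
So $\mu_l=4\tau\alpha_l/n$ satisfies (2b), and $x=\hat x+\frac12\sum_l\mu_lv^l$.

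For $j\in D$ we have $w^j\cdot\hat x\le\tau\nu_j$. For $j\notin D$ we have $w^j\cdot x\le\tau\nu_j$. Together these give
$$Wx\le\tfrac12(2\tau\nu)+\tfrac12\sum_l\mu_l(Wv^l)_+ .$$
Apply $\Phi$, and use monotonicity, convexity and $\Phi(0)=0$. By (3), the point $(x,f(x))$ satisfies (2a).

**Step 3: Realize the coefficients by symmetric inputs.**

**Lemma 1.** *If $X$ is a finitely supported random vector with the same distribution as $-X$, then*
$$\mathbb E\,\Phi(LWX)\ge\Phi\big(\mathbb E(WX)_+\big).$$

*Proof.* Let $\zeta=\mathbb E(WX)_+$. Let $\zeta^{(h)}$ agree with $\zeta$ on layer $h$ and vanish elsewhere. We claim that $\mathbb E\,\Phi_j(LWX)\ge\Phi_j(L\zeta^{(h)})$ for all $j$ and $h$.

- If $j$ precedes layer $h$, the right side is zero.
- If $j$ lies in layer $h$, the right side is $(L\zeta_j-|d_j|)_+$. Both cases of (1) give $\Phi_j(LWX)\ge(L(w^j\cdot X)_+-|d_j|)_+$, and Jensen's inequality applies.
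- If $j$ follows layer $h$, use induction over the layers. The right side of (1) is convex in $(\zeta_j,S_j)$ and nondecreasing in $S_j$. Since $\mathbb E\,w^j\cdot X=0$, Jensen's inequality applies again.

Now average over $h$ and use convexity with $\zeta=\frac1L\sum_hL\zeta^{(h)}$. ∎

**Step 4: Round into the dilated domain.** Let $(x,y,\mu)$ satisfy (2) with $x\in B$. Let $Y$ be one of the following three random points, each chosen with probability $1/3$:

- $Y_1=3x$.
- $Y_2=9L\tau\xi$, with $\xi$ uniform in $\{\pm1\}^n$.
- $Y_3=\pm3Lv^l$, with a uniform sign and index $l$ chosen with probability $\mu_l$. With the remaining probability, $Y_3=0$.

Then $\mathbb EY=x$. For $l\in D$, the first term of the minimum defining $\tau_B(f)$ exceeds $\tau$, so the second is at most $\tau$. This gives $\|v^l\|_B\le\tau/2$. Hence $Y\in9L\tau B$ always.

Khintchine's inequality $\mathbb E|w\cdot\xi|\ge\|w\|_2/\sqrt2$ [19] gives $\mathbb E(9\tau W\xi)_+\ge3\tau\nu$. By Lemma 1 and (4),
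$$\mathbb E\,\Phi(WY_2)\ge\Phi(3\tau\nu)\ge\tfrac32\Phi(2\tau\nu),$$
$$\mathbb E\,\Phi(WY_3)\ge\sum_l\mu_l\,\Phi\big(\tfrac32|Wv^l|\big)\ge\tfrac32\sum_l\mu_l\,\Phi\big((Wv^l)_+\big).$$
Since $\Phi(WY_1)\ge0$ and $\ell$ is affine, (3) and (2a) yield $\mathbb Ef(Y)\ge y$. Thus $(x,y)\in H(f;9L\tau B)$.

**Step 5: Specialize.** On $B_2$, the second term of the minimum defining $\tau_B(f)$ equals $n^{1/4}$. On $B_\infty$, a row $w$ with $k$ nonzero entries and weight ratio at most $R$ satisfies
$$\|w\|_1\le\sqrt k\,\|w\|_2,\qquad\|w\|_\infty\le Rk^{-1/2}\|w\|_2 .$$
Its contribution to $\tau_B(f)$ is therefore at most
$$\min\{k^{1/2},(Rn)^{1/2}k^{-1/4}\}\le(k^{1/2})^{1/3}\big((Rn)^{1/2}k^{-1/4}\big)^{2/3}=(Rn)^{1/3}.$$
This proves Theorem 1. ∎

*Proof of Proposition 1(a).* Take $\tau=\sqrt k$. Then $\|w^j\|_*\le\tau\nu_j$ for all $j$, so $\tau\ge\tau_B(f)$ and $D=\emptyset$. The big-M relaxation implies
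$$y_j-\ell_j(x)\le(\|w^j\|_*-|b_j|)_+\le\tfrac12(2\tau\nu_j-|b_j|)_+,$$
which is (2a). ∎

## 4 A lower bound for all polynomial-size formulations

### 4.1 The result

Put $e(\kappa)=\min\{\kappa/2,\ 1/2-\kappa/4\}$.

**Theorem 2.** *Fix a rational $\kappa\in(0,1]$, a real $\varepsilon>0$ and an integer $t\ge1$. There is a constant $C$ such that, for infinitely many $n$, some ReLU layer has the following properties.*

- *It has $n$ inputs, fan-in $n^\kappa$, weights in $\{0,\pm1\}$, and $m$ neurons, where $n\le m\le n^C$.*
- *Every $n^{e(\kappa)-\varepsilon}$-sharp linear relaxation of it on $B_\infty$ has size greater than $m^t$.*

*For $\kappa=1$, the same statement holds on $B_2$.*

Since $e(2/3)=1/3$ and $e(1)=1/4$, Theorems 1 and 2 and Proposition 1 establish the table in Section 2.2.

The proof constructs a family of inputs and a family of neurons with two properties. First, every point of the dilated domain activates only a tiny fraction of the neurons. A random sum of neuron outputs therefore has a small upper bound. Second, no large subfamily of the inputs concentrates its activations on few neurons. This prevents a small LP from proving all of those upper bounds.

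### 4.2 Tools

Finite sets carry the uniform probability measure, and $\|u\|_{L^p}=(\mathbb E|u|^p)^{1/p}$. A *density* is a nonnegative function with mean one. We write $\|T\|_{a\to b}$ for the operator norm from $L^a$ to $L^b$. We use the following standard facts.

**(F1) Tensor products** [3, Theorem 4.11]. If $1\le a\le b<\infty$, then $\|T\otimes T'\|_{a\to b}\le\|T\|_{a\to b}\|T'\|_{a\to b}$.

**(F2) Hypercontractivity** [23, Chapter 9]. Let $N_\sigma$ be the operator on functions on $\{\pm1\}^n$ that averages over independent coordinate flips of probability $(1-\sigma)/2$. For $q\ge2$ and $0\le\sigma\le(q-1)^{-1/2}$, we have $\|N_\sigma\|_{2\to q}\le1$. In particular, $\|\xi\cdot v\|_{L^s}\le\sqrt s\,\|v\|_2$ for uniform signs $\xi$ and $s\ge2$.

**(F3) Uniform sampling** [17, Chapter 26]. Let $\mathcal F$ be a finite set of functions with values in $[0,b]$, let $\Psi$ be $1$-Lipschitz, and let $\omega_1,\dots,\omega_m$ be independent samples. Symmetrization, contraction and Massart's lemma give
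$$\mathbb E\sup_{h\in\operatorname{conv}\mathcal F}\Big(\mathbb E\,\Psi(h)-\frac1m\sum_j\Psi(h(\omega_j))\Big)\le2b\sqrt{\frac{2\ln|\mathcal F|}m}.$$

### 4.3 Proof of Theorem 2

A *system* consists of finite lists $Z$ and $\Omega$ of vectors in $\{\pm1\}^n$ and $\{0,\pm1\}^n$, respectively, together with a relation $z\sim\omega$. Repeated vectors are allowed. For parameters $k$, $\beta$ and $\pi>0$, we require that:

- each $\omega$ has exactly $k$ nonzero entries;
- $\omega\cdot z=\beta$ whenever $z\sim\omega$;
- each member of either list is related to exactly a $\pi$ fraction of the other list.

Let $Tu(z)$ be the average of $u(\omega)$ over $\omega\sim z$. The adjoint $T^*\varphi(\omega)$ is then the average of $\varphi(z)$ over $z\sim\omega$.

**Step 1: Construct two small systems.** Let $q\ge16$ be a power of four and put $r=\log_2(2q^2)$, so that $3\le r\le q$. Let $s\ge4$ be an even integer.

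**Lemma 2.** *There are two systems with the following properties. The moment bounds are over $\omega\in\Omega$ and hold for all $v\in\mathbb R^n$.*

| | $n$ | $k$ | $\beta$ | Upper bound on $\lVert\omega\cdot v\rVert_{L^s}$ |
|---|---|---|---|---|
| Sparse | $q^3$ | $q^2$ | $q^2$ | $s\sqrt k\,\lVert v\rVert_\infty$ |
| Dense | $q^2$ | $q^2$ | $q^{3/2}$ | $s\sqrt k\,\lVert v\rVert_{L^2}$ |

*Both satisfy $|Z|\le2^n$, $\pi\ge(2q)^{-q}$ and $\|T\|_{r\to q}\le n^2$.*

*Proof. The sparse system.* Let $\mathcal H$ consist of the rows of a $q\times q$ Hadamard matrix and their negatives. Arrange the coordinates in a $q\times q$ array of blocks, each of length $q$. Let $Z$ consist of the vectors with every block in $\mathcal H$. Let $\Omega$ consist of the vectors that have, in each row of the array, one block in $\mathcal H$ and all other blocks zero. Put $z\sim\omega$ if they agree on the nonzero blocks of $\omega$. Then $k=\beta=q^2$ and $\pi=(2q)^{-q}$.

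Suppose $\|v\|_\infty\le1$. Then $\omega\cdot v$ is a sum of $q$ independent symmetric variables $X_i$, one for each row of the array. They satisfy $|X_i|\le q$ and, by orthogonality, $\mathbb EX_i^2\le q$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\pm X_i/q}\le1+1/q$. Hence $\mathbb E\cosh(\omega\cdot v/q)\le e$, and
$$\mathbb E(\omega\cdot v)^s\le e\,s!\,q^s\le(sq)^s .$$

The operator $T$ is the $q$-th tensor power of the operator
$$T_0u(z_1,\dots,z_q)=\frac1q\sum_{c=1}^qu(c,z_c),$$
which maps functions on $[q]\times\mathcal H$ to functions on $\mathcal H^q$. By (F1), it suffices to show $\|T_0\|_{r\to q}\le1$.

We may take $u\ge0$ with $\|u\|_{L^r}=1$. Then $u\le(2q^2)^{1/r}=2$ everywhere. On $[0,2]$ we have
$$e^{y-1}\le1+(y^r-1)/r .$$
Indeed, the two sides agree at $y=1$. Their derivatives satisfy $y^{r-1}\le y\le e^{y-1}$ on $[0,1]$ and $y^{r-1}\ge y^2\ge e^{y-1}$ on $[1,2]$. It follows that $\mathbb Ee^{u-1}\le1$.

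Now use $y^q\le e^{q(y-1)}$ for $y\ge0$, independence, and the arithmetic–geometric mean inequality:
$$\mathbb E(T_0u)^q\le\prod_{c=1}^q\mathbb E_{z_c}e^{u(c,z_c)-1}\le\big(\mathbb Ee^{u-1}\big)^q\le1.$$

*The dense system.* Take $Z=\Omega=\{\pm1\}^{q^2}$, and put $z\sim\omega$ if $\omega\cdot z=q^{3/2}$. The moment bound follows from (F2).

Let $\sigma=q^{-1/2}$, and obtain $\omega$ from $z$ by the flips in (F2). The number of agreements is binomial with integer mean $(q^2+q^{3/2})/2$, and this mean is also its mode. So $z\sim\omega$ has probability at least $1/(q^2+1)$. Conditioned on this event, $\omega$ is uniform among the vectors related to $z$. Therefore $|Tu|\le(q^2+1)N_\sigma|u|$, and (F2) gives $\|T\|_{r\to q}\le q^2+1\le n^2$.

On the event $z\sim\omega$, the density of the noisy distribution with respect to the uniform one is
$$\Big((1+\sigma)^{(1+\sigma)/2}(1-\sigma)^{(1-\sigma)/2}\Big)^{q^2}\le e^{\sigma^2q^2}=e^q .$$
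Hence $\pi\ge e^{-q}/(q^2+1)\ge(2q)^{-q}$. ∎

**Step 2: Take tensor products.** Assume for now that $\kappa\ge2/3$. Take $p_1$ sparse systems and $p_2$ dense systems, where $p=p_1+p_2$ and $p_1/p=2/\kappa-2$. Form all tensor products of their vectors, and relate two products if all their factors are related. The result is a system with
$$n=q^{3p_1+2p_2},\qquad k=q^{2p}=n^\kappa,\qquad \frac\beta{\sqrt k}=q^{p_1+p_2/2}=n^{e(\kappa)} .$$
From now on, all symbols refer to this product. Lemma 2 and (F1) give
$$|Z|\le2^n,\qquad\pi\ge n^{-q},\qquad\|T\|_{r\to q}\le n^2.\tag{5}$$

In dimension $n_0$ we have $\|v\|_\infty\le n_0^{1/s}\|v\|_{L^s}$ and $\|v\|_{L^2}\le\|v\|_{L^s}$. Apply (F1) with $a=b=s$ to the maps $v\mapsto(\omega\cdot v)_\omega$. For $B=B_\infty$, this gives
$$\|\omega\cdot v\|_{L^s}\le s^pn^{1/s}\sqrt k\qquad\forall v\in B.\tag{6}$$
If $\kappa=1$, all factors are dense. Then (F1) with $a=2$ and $b=s$ gives (6) for $B=B_2$ as well. Steps 3 to 6 treat both domains together.

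**Step 3: Choose the parameters.** Decreasing $\varepsilon$ strengthens the theorem, so assume $\varepsilon\le1/4$ and put $\delta=\varepsilon/4$. Let $s$ be the least even integer with
$$s\ge3(3t+8)r/\delta .$$
Since $s=O(\log q)$, we can fix $q$ so large that $s\le q^{2\delta}$. Then $s^p\le n^\delta$ and $n^{1/s}\le n^\delta$.

The numbers $q,r,s$ are now constants. We let $p$ grow, and all estimates below are for sufficiently large $n$. Set
$$\rho=n^{e(\kappa)-\varepsilon},\qquad m=n^{3q},\qquad\theta=n^4,\qquad\eta=n^{-5},$$
$$K=n^{(3t+1)q},\qquad\lambda=n^{(3t+8)r},\qquad M=\lambda^3 .$$
Note that $1\le\rho\le\sqrt n$ and $M\le n^{\delta s}$.

By (6), $\|\omega\cdot v\|_{L^s}\le n^{-2\delta}\beta$ for all $v\in\rho B$. Markov's inequality gives
$$\Pr_\omega[\omega\cdot v\ge\beta/4]\le(4n^{-2\delta})^s\le\frac1{4M}\qquad\forall v\in\rho B.\tag{7}$$
Taking $v\in Z$ in (7) shows that
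$$M\pi\le1/4.\tag{8}$$

**Step 4: Sample the layer.** For $\omega_1,\dots,\omega_m\in\Omega$, define
$$f_j(x)=(\omega_j\cdot x-\beta/2)_+ .$$
Call a tuple $J=(j_1,\dots,j_M)\in[m]^M$ *good* if $\sum_{i=1}^Mf_{j_i}(x)\le\theta$ for all $x\in\rho B$.

**Lemma 3.** *The vectors $\omega_1,\dots,\omega_m$ can be chosen so that both of the following hold.*

(i) *Every density $\varphi\le K$ on $Z$ satisfies $\frac1m\sum_j\min\{T^*\varphi(\omega_j),\lambda\}\ge1-2\eta$.*

(ii) *At least a $1-\eta$ fraction of the tuples are good.*

*Proof.* Sample the $\omega_j$ independently and uniformly. We show that each property holds with probability $1-o(1)$.

(i) Let $\varphi\le K$ be a density, and put $h=T^*\varphi$ and $E=\{h>\lambda\}$. Since $h$ is a density, $E$ has measure at most $1/\lambda$. Hölder's inequality and (5) give
$$\mathbb E[h\mathbf 1_E]=\mathbb E[\varphi\,T\mathbf 1_E]\le\|\varphi\|_{L^{q/(q-1)}}\|T\mathbf 1_E\|_{L^q}\le K^{1/q}n^2\lambda^{-1/r}=\eta .$$
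Hence $\mathbb E\min\{h,\lambda\}\ge1-\eta$.

As $\varphi$ ranges over all densities, $T^*\varphi$ ranges over the convex hull of the functions $\pi^{-1}\mathbf 1[z\sim\cdot\,]$, $z\in Z$. Apply (F3) with $\Psi(y)=\min\{y,\lambda\}$. The supremum in (F3) is nonnegative, because $h\equiv1$ belongs to this hull. By (5), its expectation is at most
$$2n^q\sqrt{2n/m}\le3n^{-7}.$$
By Markov's inequality, the supremum is at most $\eta$ with probability $1-o(1)$. This proves (i).

(ii) Choose $J$ uniformly and independently of the layer. By (5) and (8), it contains a repeated index with probability at most $M^2/m\le n^{-q}$. Given distinct indices, the vectors $\omega_{j_1},\dots,\omega_{j_M}$ are independent and uniform.

Let $\mathcal N=\rho B\cap\frac1n\mathbb Z^n$. This set has at most $(2n^2+1)^n$ points. For fixed $v\in\mathcal N$, (7) bounds the probability that at least $n^2$ of the $M$ vectors satisfy $\omega_{j_i}\cdot v\ge\beta/4$ by
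$$\binom M{n^2}(4M)^{-n^2}\le4^{-n^2}.$$
So with probability at least $1-2^{-n^2}$, this happens for no $v\in\mathcal N$.

In that case $J$ is good. To see this, take $x\in\rho B$ and round its coordinates toward zero to obtain $v\in\mathcal N$. Each inner product changes by at most $1\le\beta/4$. Thus fewer than $n^2$ of the terms $f_{j_i}(x)$ are positive, and each is at most $\rho n\le n^2$.

The expected fraction of tuples that are not good is therefore at most $n^{-q}+2^{-n^2}=o(\eta)$. Markov's inequality proves (ii). ∎

Fix such a layer for the rest of the proof.

**Step 5: Show that bounded densities cannot avoid intersections.** Define
$$I(z,J)=\sum_{i=1}^M\mathbf 1[z\sim\omega_{j_i}].$$
Expectations are now over independent uniform $z\in Z$ and $J\in[m]^M$. Each $\omega_j$ is related to a $\pi$ fraction of $Z$, so $\mathbb EI=M\pi$.

**Lemma 4.** *If $\varphi\le K$ and $\psi\le K$ are densities on $Z$ and $[m]^M$, respectively, then*
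$$\mathbb E[\varphi(z)\psi(J)I(z,J)]\ge(1-3\eta)M\pi .$$

*Proof.* The distribution with density $\psi$ has relative entropy at most $\ln K$ with respect to the uniform distribution. By subadditivity of entropy, the relative entropies of its $M$ marginals sum to at most $\ln K$. By convexity, their average $\bar\psi$, a probability distribution on $[m]$, has relative entropy at most $(\ln K)/M$. By Pinsker's inequality, $\bar\psi$ is within total variation distance $\sqrt{(\ln K)/(2M)}$ of uniform.

Using Lemma 3(i) and $M=\lambda^3$, we obtain
$$\begin{aligned}\frac{\mathbb E[\varphi\psi I]}{M\pi}&=\sum_j\bar\psi(j)\,T^*\varphi(\omega_j)\ \ge\ \sum_j\bar\psi(j)\min\{T^*\varphi(\omega_j),\lambda\}\\&\ge1-2\eta-\lambda\sqrt{\frac{\ln K}{2M}}\ \ge\ 1-3\eta .\qquad∎\end{aligned}$$

**Step 6: Factor the slacks.** Let $Q$ be a $\rho$-sharp linear relaxation of size $N$. Put
$$Q'=\{(x,y):x\in B_\infty,\ y\le y'\text{ for some }(x,y')\in Q\}.$$
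This set has a description of size at most $N+2n+m$ and lies in $H(f;\rho B)$. Hence $\sum_iy_{j_i}\le\theta$ is valid for $Q'$ whenever $J$ is good. Since $\beta/2\ge1$, the set $Q'$ contains the point $\big(z,(\mathbf 1[z\sim\omega_j])_j\big)$ for every $z\in Z$.

By Farkas' lemma, the slack of a valid inequality equals, on the lifted polyhedron, a nonnegative constant plus a nonnegative combination of the slacks of its defining inequalities. Evaluate these identities at one fixed lift of each of the points above. After discarding zero terms and normalizing, we obtain
$$\mathbf 1[J\text{ good}]\,\big(\theta-I(z,J)\big)=\sum_{l=1}^{N'}\alpha_l\,\varphi_l(z)\,\psi_l(J).\tag{9}$$
Here $N'\le N+2n+m+1$, each $\alpha_l$ is positive, and $\varphi_l,\psi_l$ are densities.

Suppose that $N'\le\eta K$. Taking expectations in (9) and using Lemma 3(ii) and (8) gives
$$\sum_l\alpha_l\ge(1-\eta)\theta-\tfrac14 .$$
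The terms with $\alpha_l<\theta/K$ contribute at most $\eta\theta$ to this sum. For every other term, (9) implies
$$\max\varphi_l\cdot\max\psi_l\le\theta/\alpha_l\le K.$$
Both maxima are at least one, so both are at most $K$, and Lemma 4 applies to that term.

Now multiply (9) by $I$ and take expectations. Since $I$ is a nonnegative integer, $(\theta-I)I\le(\theta-1)I$. Therefore
$$(\theta-1)M\pi\ \ge\ (1-3\eta)\Big((1-2\eta)\theta-\tfrac14\Big)M\pi\ \ge\ \Big(\theta-\tfrac14-\tfrac5n\Big)M\pi .$$
This is false for $n\ge7$. Hence $N'>\eta K=n^{q-5}m^t$, which gives $N>m^t$. This proves the theorem for $\kappa\ge2/3$, including the statement for the ball, with $C=3q$.

**Step 7: Treat smaller fan-in.** Let $\kappa<2/3$. Take the layer constructed for fan-in exponent $2/3$, choosing $q\ge1/\kappa$. It has $n_0=q^{3p}$ inputs and fan-in $k=q^{2p}$. Choose $p$ so that $n=k^{1/\kappa}$ is an integer, and append $n-n_0$ inputs with zero weights. Then $n\le m\le n^{3q}$.

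Given a relaxation of the enlarged layer, set the new inputs to zero and project them out. This yields a relaxation of the original layer with no larger size and the same sharpness guarantee. Finally,
$$n^{e(\kappa)-\varepsilon}=\sqrt k\,n^{-\varepsilon}\le n_0^{1/3-\varepsilon},$$
so the bound already proved applies. ∎

## 5 Conclusion

For one ReLU layer, we have determined the best exponent of $\rho$-sharpness achievable by polynomial-size linear formulations. It is $1/4$ on the ball, and $1/3$ on the box when the weight ratio is bounded. Up to fan-in $n^{2/3}$, big-M already attains the optimal exponent on the box. For denser layers of bounded weight ratio, $2m+1$ inequalities improve the worst-case guarantee by a power of $n$ over convexifying all groups of any fixed number of neurons. These are worst-case statements, and we have not tested (2) computationally.

Three questions remain open.

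- **Unrestricted weights on the box.** Theorem 1 applies, but $\tau_B(f)$ can be of order $\sqrt n$ when a dense row has a few very large entries. Where in $[1/3,1/2]$ is the optimal exponent?
- **Other kinds of relaxation.** Theorem 2 does not cover semidefinite relaxations, or cuts generated for a particular objective from a family with no small extended formulation. Do the same exponents hold for small semidefinite relaxations?
- **General deep networks.** What guarantee can replace Theorem 1 when the weights between hidden layers have both signs?

## References

1. B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.
2. R. Anderson, J. Huchette, W. Ma, C. Tjandraatmadja, J. P. Vielma. Strong mixed-integer programming formulations for trained neural networks. *Math. Program.* 183, 2020. Also the presentation of the same title by J. Huchette.
3. V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, M. Tulsiani. Inapproximability of matrix $p\to q$ norms. arXiv:1802.07425.
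4. G. Braun, S. Fiorini, S. Pokutta, D. Steurer. Approximation limits of linear programs (beyond hierarchies). arXiv:1204.0957.
5. M. Braverman, A. Moitra. An information complexity approach to extended formulations. STOC, 2013.
6. S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63, 2016.
7. H. Fawzi. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.* 46, 2021.
8. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, 2015.
9. L. Guth, D. Maldague, J. Urschel. Estimating the matrix $p\to q$ norm. *SIAM J. Matrix Anal. Appl.*, 2025.
10. C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.
11. S. B. Hopkins, S. Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.
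12. Y. Liu, J. Kronqvist, F. Oliveira. Input convex neural networks as surrogates in mathematical optimisation. arXiv:2608.09707.
13. Y. Mao, Y. Zhang, M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816.
14. H. L. Montgomery. Mean and large values of Dirichlet polynomials. *Invent. Math.* 8, 1969.
15. Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9, 1998.
16. H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. arXiv:1902.08722.
17. S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.
18. G. Singh, R. Ganvir, M. Püschel, M. Vechev. Beyond the single neuron convex barrier for neural network certification. NeurIPS, 2019.
19. S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.* 58, 1976.
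20. C. Tjandraatmadja, R. Anderson, J. Huchette, W. Ma, K. Patel, J. P. Vielma. The convex relaxation barrier, revisited. arXiv:2006.14076.
21. C. Tsay, J. Kronqvist, A. Thebelt, R. Misener. Partition-based formulations for mixed-integer optimization of trained ReLU neural networks. NeurIPS, 2021.
22. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.
23. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
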